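# Krylov Steps for Third-Order Smooth Minty Problems: A Deterministic Separation of Min-Max from General Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study unconstrained nonconvex–nonconcave min-max problems that satisfy the Minty condition and have Lipschitz first and third derivatives. A deterministic Krylov subspace method finds a point with gradient norm at most $\epsilon$ using $O(\epsilon^{-4/3}\log\frac1\epsilon)$ gradient evaluations, in any dimension. Given Hessian-vector products, it uses that many products and only $O(\epsilon^{-2/3}\log^2\frac1\epsilon)$ gradients. Both exponents are optimal for deterministic methods. For general vector fields with the same smoothness and Minty assumptions, every deterministic method needs $\Omega(\epsilon^{-3/2})$ evaluations and Jacobian-vector products. In this setting, min-max problems are therefore polynomially easier than general equations.

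## 1 Introduction

Consider the problem $\min_x\max_y f(x,y)$, where $f$ need be neither convex in $x$ nor concave in $y$. Write $z=(x,y)\in\mathbb R^d$ and define the *min-max field*
$$F(z)=S\nabla f(z),\qquad S=\begin{pmatrix}I&0\\0&-I\end{pmatrix}.$$
The goal is a point with $\|F(z)\|\le\epsilon$. Without further structure, min-max problems can require exponentially many queries [2]. A standard assumption that restores tractability [7, 8, 10] is the *Minty condition*: there is a point $z^\star$ with
$$\langle F(z),z-z^\star\rangle\ge0\quad\text{for all }z\in\mathbb R^d.\tag{1}$$
Under (1), extragradient methods succeed after $O(\epsilon^{-2})$ evaluations of a Lipschitz field $F$. Their analysis never uses the fact that $F$ comes from a function.

In nonconvex minimization, extra smoothness improves on the rate $\epsilon^{-2}$. Carmon and Duchi [3] showed that Krylov subspaces solve regularized nonconvex quadratic problems almost as quickly as convex ones. They observed that cubic regularization should therefore reach a stationary point in about $\epsilon^{-7/4}$ Hessian-vector products. With Lipschitz third derivatives the rate becomes about $\epsilon^{-5/3}$ [4], and both exponents are now known to be sharp [20, 21].

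We carry out the corresponding program for min-max problems with Lipschitz third derivatives. The main obstacle is that no function value measures progress. In minimization, a direction of negative curvature immediately gives a good step. Here it gives none, and we must extract progress from it by other means.

The optimal deterministic exponent turns out to be $4/3$. Attaining it requires the symmetry of $\nabla^3f$, because for equally smooth general fields satisfying (1) the deterministic exponent is at least $3/2$.

**Related work.** To our knowledge, the best published dimension-free bound for gradient methods under (1) is $O(\epsilon^{-2})$. Much recent work extends this rate to weak Minty conditions [1, 8].

Lin and Jordan [9] and Vyas and Bullins [19] obtain $O(\epsilon^{-2/p})$ iterations using $p-1$ derivatives of $F$. Each iteration solves a regularized Taylor model that may be nonmonotone, and the iteration bounds do not account for this work. A recent second-order result under a weak Minty condition likewise uses $O(\epsilon^{-1})$ full Jacobians [18].

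Nesterov [12, 13] showed that for a convex function with Lipschitz third derivative, the Hessian controls the third derivative. This lets second-order methods attain third-order rates. See [22] for related work on monotone equations. Our Lemma 3 plays this role without convexity or monotonicity.

We also use hyperplane projections as in Solodov and Svaiter [15], local norms as in the theory of self-concordance [14], and the strategy of [4], which assumes good behavior until a computation contradicts it.

The present results differ from this work as follows.

1. We lower the gradient complexity of Minty min-max problems from $\epsilon^{-2}$ to $\epsilon^{-4/3}\log\frac1\epsilon$ when third derivatives are Lipschitz.
2. We attain the third-order iteration count $\epsilon^{-2/3}$, up to logarithms, without third derivatives or an oracle for nonlinear subproblems.
3. We prove that both exponents are optimal for deterministic methods.
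4. We separate min-max fields from general fields by a polynomial factor for deterministic methods. Bounds on further derivatives do not remove the separation.

**Paper organization.** Section 2 gives the method and its analysis. Section 3 states the lower bounds. The supplement proves the auxiliary lemmas and the lower bounds.

**Notation.** The norm $\|\cdot\|$ is Euclidean for vectors and is the induced norm for multilinear maps. For a vector $p$, let $p^\pm=(p\pm Sp)/2$ be its $x$ and $y$ parts. Let $\mathcal K_t(W,g)=\operatorname{span}\{g,Wg,\dots,W^{t-1}g\}$. Arithmetic is exact. From here on, $O(\cdot)$ hides only numerical constants.

## 2 The min-max problem

For $L,M,D>0$, let $\mathcal F(L,M,D)$ be the class of $C^2$ fields $F:\mathbb R^d\to\mathbb R^d$, in any dimension, such that

- $F$ is $L$-Lipschitz,
- its second derivative $\nabla^2F$ is $M$-Lipschitz, and
- (1) holds for some $z^\star$ with $\|z^\star\|\le D$.

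For a min-max field, the first two conditions say that $\nabla f$ is $L$-Lipschitz and $\nabla^3f$ is $M$-Lipschitz. Taking $z=z^\star-tF(z^\star)$ in (1) and letting $t\downarrow0$ shows that $F(z^\star)=0$. Define
$$\epsilon_0=\min\{L^{3/2}M^{-1/2},\,MD^3\},\qquad R=(\epsilon/M)^{1/3},\qquad \chi=1+\log(LD/\epsilon).$$
The condition $\epsilon\le\epsilon_0$ is equivalent to $\epsilon/L\le R\le D$.

### 2.1 Main result

**Theorem 1.** *Let $F=S\nabla f\in\mathcal F(L,M,D)$ and $0<\epsilon\le\epsilon_0$. Given $L$, $M$ and $\epsilon$, the deterministic method of Section 2.4 returns a point with $\|\nabla f(z)\|\le\epsilon$. Its total number of gradient evaluations and Hessian-vector products is*
$$O\big(LM^{1/3}D^2\,\epsilon^{-4/3}\,\chi\big).\tag{2}$$
*The number of gradient evaluations among these is*
$$O\big(M^{2/3}D^2\,\epsilon^{-2/3}\,\chi^2\big),\tag{3}$$
*and the products involve the Hessian at $O(M^{2/3}D^2\epsilon^{-2/3}\chi)$ points.*

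Section 2.5 shows that gradients alone suffice for (2). Our numerical constants are very large, and we make no claim about practical performance.

### 2.2 Proof sketch

By (1), each evaluation of $F$ gives a halfspace containing $z^\star$. Nonnegative combinations of these inequalities give further halfspaces. If one of them lies at distance $\Omega(R)$ from the current point, moving toward it lowers the squared distance to $z^\star$ by $\Omega(R^2)$. This can happen $O(D^2/R^2)$ times. It therefore suffices to find such a *cut*, or an $\epsilon$-stationary point, with about $LR/\epsilon$ products.

We try to compute a proximal step by Newton's method with a frozen Jacobian, solving the linear systems in Krylov subspaces. A long proximal step gives a cut. A short one reduces $\|F\|$ by a constant factor.

The attempt can fail because the Jacobian is far from monotone, or because the quadratic term of $F$ is large. The first key observation is that, for a min-max field, either failure yields a *witness*: a displacement along which $F$ points strongly backward. For the quadratic term this rests on a parity fact, namely that a sum of three signs is never zero.

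A witness does not itself give a cut, since $F$ may also have a huge sideways component there. The second key observation is that we can cancel this component. We double the regularization and run the same Newton iteration on an equation that includes a small multiple of the field at the witness. Success gives a cut built from two points. Failure gives a witness at the doubled level. Witnesses cannot exist once the level exceeds $3L$, so the process ends.

### 2.3 Building blocks

Fix $\theta=10^{-7}$. Take a *center* $z$ with $\|F(z)\|>\epsilon$, a *level* $\lambda\ge\|F(z)\|/(\theta R)$, and a symmetric matrix $H$ satisfying
$$\|H-\nabla^2f(z)\|\le\epsilon/(2R).\tag{4}$$
For Theorem 1 one may take $H=\nabla^2f(z)$. The slack in (4) is used in Section 2.5.

Define the rescaled field and its expansion by
$$G(s)=\frac{F(z+Rs)}{\lambda R}=b+As+Q(s,s)+E(s),\tag{5}$$
where $b=G(0)$, $A=SH/\lambda$ and $Q(p,q)=\frac{R}{2\lambda}\nabla^2F(z)[p,q]$. For $\|s\|\le1$, Taylor's theorem gives
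$$\|\nabla E(s)\|\le\frac1\lambda\Big(\frac{MR^2}2+\frac\epsilon{2R}\Big)=\frac\epsilon{\lambda R}\le\theta.$$
Thus
$$\|b\|\le\theta,\qquad E(0)=0,\qquad E\text{ is }\theta\text{-Lipschitz on the unit ball}.\tag{6}$$

Set
$$B=A+2I,\qquad \Lambda=L/\lambda+3,\qquad h(s)=\langle G(s),s\rangle.$$
The matrix $SB$ is symmetric, and $\|B\|+\theta\le\Lambda$. A *witness at level $\lambda$* is a vector $v$ with
$$\|v\|\le1,\qquad v^TAv\le1,\qquad h(v)\le-\tfrac12.\tag{7}$$

We need three lemmas, proved in Supplement A. The first imposes no definiteness or invertibility assumption.

**Lemma 1 (Krylov step).** *Let $W$ be symmetric with $\|W\|\le\Lambda$, let $g$ be a vector, and let $n$ be odd. With at most $4n$ products with $W$, one can compute a vector $p\in\mathcal K_{4n}(W,g)$ and its residual $Wp+g$ such that*
$$\|W(Wp+g)\|\le(\Lambda/n)^2\|p\|.$$

**Lemma 2 (Negative curvature).** *If $\|u\|=1$ and $u^TAu\le-1$, then $u$ or $-u$ is a witness.*

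Call a subspace $V$ *good* if $SV=V$ and $p^TAp\ge-\|p\|^2$ for all $p\in V$. On a good subspace, $|p|=(p^TBp)^{1/2}$ is a norm. The symmetric part of $B$ is block diagonal, so on $V$ we have
$$\|p\|\le|p|\qquad\text{and}\qquad|p|^2=|p^+|^2+|p^-|^2.\tag{8}$$

**Lemma 3 (Testing the quadratic term).** *Let $V$ be good and $q_1,q_2,q_3\in V$. Given the norms $|q_i|$, at most $64$ evaluations of $F$ either produce a witness or certify that*
$$\big|\langle Q(q_1,q_2),q_3\rangle\big|\le216\,|q_1|\,|q_2|\,|q_3|.\tag{9}$$

### 2.4 Proof of Theorem 1

**The inner iteration.** Fix a center and a level. Let $a$ and $v$ satisfy
$$\|a\|\le\theta/8,\qquad\|v\|\le1,\qquad v^TAv\le1.\tag{10}$$
The procedure $\mathrm{Solve}(z,\lambda,a,v)$ seeks an approximate zero of
$$g(s)=G(s)+\theta G(v)+2(s-a).$$

It uses two safeguards. To *check* an $S$-invariant subspace $V$, minimize $u^TAu$ over unit vectors $u\in V$. If $V$ is not good, Lemma 2 gives a witness. To *test* a triple of vectors, apply Lemma 3. Whenever a witness is found, the procedure stops and returns it.

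Start with $s_0=-\theta v$ and $V=\operatorname{span}\{v^+,v^-\}$, and check $V$. Then, for $k=0,1,\dots$:

1. Compute $g_k=g(s_k)$. If $\|g_k\|\le\theta/10$, test $(s_k,s_k,s_k)$ and return the *solution* $s_k$.
2. Obtain $p_k$ from Lemma 1 with matrix $SB$, vector $Sg_k$, and the least odd $n\ge\Lambda/\sqrt\theta$. Put $e_k=Bp_k+g_k$. If $\|e_k\|>\theta\|p_k\|$, return the witness that Lemma 2 gives for $Se_k/\|e_k\|$.
3. Add $p_k^+$ and $p_k^-$ to $V$, and check $V$.
4. Test $(v,v,p_0)$ if $k=0$, and $(s_{k-1}+s_k,\,p_{k-1},\,p_k)$ otherwise.
5. Set $s_{k+1}=s_k+p_k$.

To justify step 2, let $u=Se_k$ and suppose $\|e_k\|>\theta\|p_k\|$. Lemma 1 gives $\|Bu\|\le\theta\|p_k\|<\|u\|$. Hence $u^TAu=u^TBu-2\|u\|^2<-\|u\|^2$, and Lemma 2 applies.

**Lemma 4.** *Under (10), Solve uses $O(\log\Lambda)$ evaluations of $F$ and $O(\Lambda\log\Lambda)$ products with $H$. It returns either a witness at level $\lambda$ or a solution $s$ with*
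$$\|g(s)\|\le\theta/10,\qquad\|s\|\le900\theta,\qquad h(s)\le\theta/10.\tag{11}$$

*Proof.* We show by induction that every completed iteration satisfies
$$|p_k|\le660\,\theta\,4^{-k}.\tag{12}$$
The vectors $v$, $p_j$ and $s_j$ lie in the current good subspace, so (8) applies to them. By (10), $|v|^2\le3$. If (12) holds for all indices below $k$, then
$$|s_j|\le2\theta+\tfrac43\cdot660\theta\le900\theta\qquad(j\le k).\tag{13}$$
In particular, these points lie in the unit ball.

In a completed iteration, $|p_k|^2=\langle e_k-g_k,p_k\rangle$ and $\|e_k\|\le\theta\|p_k\|$. Therefore
$$(1-\theta)|p_k|^2\le|\langle g_k,p_k\rangle|.\tag{14}$$

For $k=0$, the choice $s_0=-\theta v$ cancels the terms containing $A$:
$$g_0=\theta(1+\theta)Q(v,v)+\big[(1+\theta)b+E(-\theta v)+\theta E(v)-2\theta v-2a\big].$$
The bracket has norm at most $4\theta$, by (6) and (10). Inequalities (9) and (14) give
$$(1-\theta)|p_0|\le648\,\theta(1+\theta)+4\theta,$$
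which implies (12).

For $k\ge1$, expansion (5) gives
$$g_k=e_{k-1}+Q(s_{k-1}+s_k,\,p_{k-1})+E(s_k)-E(s_{k-1}).$$
Using (6), (9), (13) and (14), we obtain
$$(1-\theta)|p_k|\le(2\theta+216\cdot1800\,\theta)\,|p_{k-1}|\le0.04\,|p_{k-1}|.$$
This completes the induction.

A completed iteration also satisfies
$$\theta/10<\|g_k\|=\|e_k-Bp_k\|\le660\,\theta\Lambda\,4^{-k}.$$
So there are $O(\log\Lambda)$ iterations. Each uses $O(1)$ evaluations of $F$, $O(\Lambda)$ products in step 2, and two products to keep $A$ known on $V$.

Suppose a solution $s$ is returned. The stopping rule and (13) give the first two claims in (11). The final test gives
$$h(s)\le\theta|s|+|s|^2+216|s|^3+\theta|s|^2\le10^6\theta^2=\theta/10.\qquad\square$$

**The outer iteration.** Let $r=\theta R/24$. The method keeps an *anchor* $\bar z$, initially $0$, and works in phases. Each phase starts with $z=\bar z$.

1. If $\|F(z)\|\le\epsilon$, output $z$. Otherwise set $\lambda=\|F(z)\|/(\theta R)$ and $a=(\bar z-z)/R$, and call $\mathrm{Solve}(z,\lambda,a,0)$.
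2. If the call returns a solution with $\|s-a\|\le\theta/8$, replace $z$ by $z+Rs$ and go to step 1. If it returns any other solution, set $\bar g=G(s)$ and go to step 4.
3. While the latest call has returned a witness $v$, double $\lambda$ and call $\mathrm{Solve}(z,\lambda,a,v)$ with the same $H$. Once a solution $s$ is returned, set $\bar g=G(s)+\theta G(v)$, using the level and input $v$ of that last call.
4. Replace $\bar z$ by $\bar z-r\bar g/\|\bar g\|$ and start a new phase.

The rule in step 2 maintains $\|a\|\le\theta/8$. Doubling $\lambda$ halves $A$ and $h$. Hence every call satisfies (10), and every call in step 3 has
$$h(v)\le-\tfrac14.\tag{15}$$

**Each phase makes progress.** Put $s^\star=(z^\star-z)/R$. Condition (1) reads $\langle G(u),u-s^\star\rangle\ge0$ for all $u$. We claim that on reaching step 4,
$$\bar g\ne0\qquad\text{and}\qquad\langle\bar g,a-s^\star\rangle\ge\frac\theta{24}\|\bar g\|.\tag{16}$$

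A solution returned with input $v=0$ satisfies
$$\|G(s)+2(s-a)\|\le\theta/10+\theta^2\le\theta/8.\tag{17}$$
Suppose we arrive from step 2, so that $\delta=\|s-a\|>\theta/8$. Then (17) gives $\|\bar g\|\le3\delta$. Together with (1), it also gives
$$\langle\bar g,a-s^\star\rangle\ge\langle\bar g,a-s\rangle\ge\delta^2.$$
This proves (16) in the first case.

Suppose instead that we arrive from step 3. Apply (1) at $s$ and at $v$, and use (11) and (15):
$$\langle\bar g,s^\star\rangle\le h(s)+\theta h(v)\le-3\theta/20.$$
In particular $\bar g\neq0$. Also $\|\bar g\|=\|g(s)-2(s-a)\|\le2000\theta$. It follows that
$$\langle\bar g,a-s^\star\rangle\ge\Big(\frac3{40000}-\frac\theta8\Big)\|\bar g\|,$$
which again proves (16).

Since $\bar z-z^\star=R(a-s^\star)$, inequality (16) shows that step 4 lowers $\|\bar z-z^\star\|^2$ by at least $2r^2-r^2=r^2$. Thus every anchor lies within distance $D$ of $z^\star$, and there are at most $1+D^2/r^2=O(D^2/R^2)$ phases.

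**The cost of a phase.** When step 2 moves the center, (17) gives $\|G(s)\|\le3\theta/8$. Equivalently,
$$\|F(z+Rs)\|\le\tfrac38\|F(z)\|.$$
As $\|F(\bar z)\|\le LD$, step 1 makes $O(\chi)$ calls per phase. Their levels decrease geometrically and exceed $\epsilon/(\theta R)$.

For $\|v\|\le1$ we have $h(v)\ge-\theta-L/\lambda$. A witness can therefore exist only when $\lambda\le3L$. Hence step 3 also makes $O(\chi)$ calls. Their levels increase geometrically and exceed $\epsilon/(\theta R)$.

Over all the calls in a phase, we conclude that $\sum L/\lambda=O(LR/\epsilon)$. Each call has $\log\Lambda=O(\chi)$, so Lemma 4 bounds its evaluations and products together by $O(1+\chi L/\lambda)$. Since $LR/\epsilon\ge1$, a phase costs $O(\chi LR/\epsilon)$ in total. It uses $O(\chi^2)$ gradients and $O(\chi)$ centers. Multiplying by $O(D^2/R^2)$ proves Theorem 1. $\square$

### 2.5 Dispensing with Hessian-vector products

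**Corollary 2.** *Under the assumptions of Theorem 1, a deterministic method finds a point with $\|\nabla f(z)\|\le\epsilon$ using $O(LM^{1/3}D^2\epsilon^{-4/3}\chi)$ gradient evaluations and no other access to $f$.*

*Proof.* We simulate the products at a center $z$ so that all answers agree with one symmetric matrix satisfying (4).

Let $H_0=\nabla^2f(z)$. Maintain an orthonormal basis $u_1,u_2,\dots$ for the span of the vectors whose products have been requested. Each request adds at most one basis vector. When $u_k$ is added, set $t_k=R/(2k)$ and compute
$$w_k=\frac{\nabla f(z+t_ku_k)-\nabla f(z-t_ku_k)}{2t_k}.$$
Taylor's theorem gives $\|w_k-H_0u_k\|\le Mt_k^2/6=\epsilon/(24Rk^2)$.

Let $\Pi_k$ project onto the orthogonal complement of $u_1,\dots,u_{k-1}$. Declare the product with $u_k$ to be
$$\Pi_kw_k+\sum_{j<k}(u_k^Tw_j)\,u_j,\tag{18}$$
and answer requests by linearity.

To verify consistency, put $\eta_k=\Pi_k(w_k-H_0u_k)$ and
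$$H=H_0+\sum_k\big(\eta_ku_k^T+u_k\eta_k^T-(u_k^T\eta_k)u_ku_k^T\big),$$
summing over the basis vectors created so far. This matrix is symmetric and satisfies $\Pi_kHu_k=\Pi_kw_k$ for every $k$. For $j<k$, symmetry then gives $u_j^THu_k=u_k^Tw_j$. Hence $Hu_k$ equals (18). Finally,
$$\|H-H_0\|\le3\sum_k\|\eta_k\|\le\epsilon/(2R).$$
The proof of Theorem 1 therefore applies, at a cost of at most two gradients per product. $\square$

## 3 Lower bounds

We allow a generous oracle. A *product query* $(z,v)$ returns $F(z)$, $\nabla F(z)v$ and $\nabla F(z)^Tv$. For a min-max field it also returns $f(z)$. A *full query* at $z$ returns $f$ and all its derivatives there. An algorithm must output a point with $\|F(z)\|\le\epsilon$. The dimension of a hard instance may depend on $L$, $M$, $D$ and $\epsilon$.

**Theorem 3.** *There is a numerical constant $c>0$ such that the following holds for all $L,M,D>0$, all $0<\epsilon\le c\,\epsilon_0$, and every deterministic algorithm.*

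*(a) On some min-max field in $\mathcal F(L,M,D)$, the algorithm needs at least $c\,LM^{1/3}D^2\epsilon^{-4/3}$ product queries.*

*(b) On some field in $\mathcal F(L,M,D)$, it needs at least $c\,L^{5/4}M^{1/4}D^2\epsilon^{-3/2}$ product queries.*

*(c) On some $C^\infty$ min-max field in $\mathcal F(L,M,D)$, it needs at least $c\,M^{2/3}D^2\epsilon^{-2/3}$ full queries.*

*The fields in (a) and (b) are $C^\infty$. For every $k\ge1$ they satisfy $\|\nabla^kF\|\le C_kL(M/L)^{(k-1)/2}$, where $C_k$ depends only on $k$.*

Parts (a) and (c) match (2) and (3) up to logarithmic factors. A single method is thus nearly optimal among deterministic methods both in its total number of queries and in the number of points at which it examines $f$.

Part (b) gives the separation. Set $\kappa=L^{3/2}/(M^{1/2}\epsilon)$ and measure cost in units of $MD^2/L$. The extragradient bound is then $\kappa^2$. General fields require $\Omega(\kappa^{3/2})$ queries, while min-max fields need only $O(\kappa^{4/3}\chi)$. The derivative bounds in Theorem 3 do not depend on $\epsilon$, so fixed bounds on any finite number of further derivatives lower neither exponent.

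The instance in (b) shows why Lemma 3 needs min-max structure. Its nonlinearity rotates one part of the state at a speed set by another part. The corresponding quadratic term satisfies $\langle Q(s,s),s\rangle=0$ identically although $Q\ne0$, so it produces no witness. For a min-max field, this identity forces $Q=0$.

The proofs are in Supplement B. They use the resisting oracle of Nemirovski and Yudin [11] and adapt the chains of Carmon, Duchi, Hinder and Sidford [5, 6]. Slowing a chain by inserting linear blocks appears in Sun and Hong [16] and in Zhou [21]. The rotation in (b) is suggested by the rotor gates that Tao [17] used in fluid dynamics.

All three lower bounds concern deterministic methods, and we do not know whether the separation survives randomization. We also do not treat constraints or weak Minty conditions.

# Supplementary material

## A Proofs from Section 2

### A.1 Proof of Lemma 1

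Let $T_n$ be the Chebyshev polynomial of the first kind, and define
$$\pi(t)=\big(1-T_n(t/\Lambda)^2\big)\Big(\frac{\Lambda\,T_n(t/\Lambda)}{nt}\Big)^2.$$
Since $n$ is odd, $\pi$ is a polynomial of degree $4n-2$ with $\pi(0)=1$. Substituting $t=\Lambda\sin\alpha$ gives
$$\pi(t)=\cos^2(n\alpha)\,\frac{\sin^2(n\alpha)}{n^2\sin^2\alpha}.$$
The fraction is at most $1$, so $0\le\pi(t)\le\cos^2(n\alpha)$. For $|t|\le\Lambda$ it follows that
$$t^2\pi(t)\le(\Lambda/n)^2\sin^2(n\alpha)\le(\Lambda/n)^2\big(1-\pi(t)\big).$$

Let $\psi(t)=(\pi(t)-1)/t$ and $p=\psi(W)g$. Then $Wp+g=\pi(W)g$. The last display shows that $|t\pi(t)|\le(\Lambda/n)^2|\psi(t)|$ on $[-\Lambda,\Lambda]$. Expanding $g$ in eigenvectors of $W$ proves the claimed inequality. The degree of $\pi$ bounds the number of products. $\square$

### A.2 Proof of Lemma 2

The contributions of $b$ and $Q$ to $h$ are odd functions. By (6),
$$\tfrac12\big(h(u)+h(-u)\big)=u^TAu+\tfrac12\langle E(u)-E(-u),u\rangle\le-1+\theta.$$
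Hence one of $\pm u$ satisfies (7). $\square$

### A.3 Proof of Lemma 3

The claim is trivial if some $q_i$ vanishes. Otherwise normalize so that each $|q_i|=1$. Evaluate $h$ at the $64$ points
$$u=\tfrac13\big(\eta_1q_1^{i}+\eta_2q_2^{j}+\eta_3q_3^{k}\big),\qquad i,j,k,\eta_1,\eta_2,\eta_3\in\{+1,-1\},$$
where $q^{\pm1}$ means $q^\pm$. By (8), each point has $|u|\le1$. Hence $\|u\|\le1$ and $u^TAu\le1$. If some point has $h(u)\le-1/2$, it is a witness.

Suppose there is no such point, and put $\phi(u)=\langle Q(u,u),u\rangle$. By (5) and (6),
$$-\tfrac12<h(u)\le1+2\theta+\phi(u)$$
at each of the $64$ points. These points are symmetric about the origin and $\phi$ is odd, so $|\phi(u)|\le2$ at all of them.

Let $\Phi$ be the symmetric trilinear form with $\Phi[u,u,u]=\phi(u)$. The polarization identity
$$48\,\Phi[w_1,w_2,w_3]=\sum_{\eta\in\{\pm1\}^3}\eta_1\eta_2\eta_3\,\phi(\eta_1w_1+\eta_2w_2+\eta_3w_3)$$
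gives
$$\big|\Phi[q_1^i,q_2^j,q_3^k]\big|\le\frac{8\cdot27\cdot2}{48}=9.$$

We now use the min-max structure. The form $\mathcal T=\frac R{2\lambda}\nabla^3f(z)$ is symmetric, and $\langle Q(w_1,w_2),w_3\rangle=\mathcal T[w_1,w_2,Sw_3]$. Therefore
$$3\Phi[w_1,w_2,w_3]=\mathcal T[Sw_1,w_2,w_3]+\mathcal T[w_1,Sw_2,w_3]+\mathcal T[w_1,w_2,Sw_3].$$
Since $Sq^i=iq^i$, this yields
$$3\Phi[q_1^i,q_2^j,q_3^k]=(i+j+k)\,\mathcal T[q_1^i,q_2^j,q_3^k].$$
The integer $i+j+k$ is odd, so $|\mathcal T[q_1^i,q_2^j,q_3^k]|\le27$. Finally,
$$\langle Q(q_1,q_2),q_3\rangle=\sum_{i,j,k}k\,\mathcal T[q_1^i,q_2^j,q_3^k]$$
has absolute value at most $8\cdot27=216$. $\square$

## B Proof of lower bounds

### B.1 The resisting oracle

Assign a positive integer *depth* to each coordinate. Call a field *layered* if $F(0)$ is supported on depth $1$, and $\partial F_i/\partial z_j\equiv0$ whenever the depths of $i$ and $j$ differ by more than one. For such a field, if $z$ and $v$ are supported on depths below $k$, then $F(z)$, $\nabla F(z)v$ and $\nabla F(z)^Tv$ are supported on depths at most $k$.

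For a matrix $U$ with orthonormal columns, put $F_U(z)=UF(U^Tz)$. This operation preserves derivative bounds and satisfies $\|F_U(z)\|=\|F(U^Tz)\|$. It also preserves (1), with $Uz^\star$ in place of $z^\star$. If $U$ is block diagonal with respect to $(x,y)$, it preserves min-max structure.

**Lemma 5.** *Let $F$ be layered, and suppose $\|F(z)\|>\epsilon$ whenever $z$ is supported on depths at most $T$. For every deterministic algorithm making at most $T$ product queries, there is a $U$ such that the algorithm fails on $F_U$. For a min-max field, $U$ can be taken block diagonal.*

*Proof.* Enlarge the dimension by $2T+2$, doing so for each player in the min-max case. Treat the output as a final query.

When the algorithm announces its $k$th query $(z_k,v_k)$, choose the columns of depth $k$. Make them orthonormal, orthogonal to earlier columns, and orthogonal to $z_1,v_1,\dots,z_k,v_k$. After the final query, choose all remaining columns in the same way. In the min-max case, choose each column within its player's space.

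Then $U^Tz_k$ and $U^Tv_k$ are supported on depths below $k$. The answer to query $k$ depends only on columns already chosen, so the construction is consistent. For the output $z$, the vector $U^Tz$ is supported on depths at most $T$. $\square$

### B.2 A linear block

For $n\ge1$, let $Z$ be the cyclic shift on $\mathbb R^{4n}$ and put $P=I-Z$. Define
$$e_{\rm in}=n^{-1/2}\mathbf 1_{\{1,\dots,n\}},\qquad e_{\rm out}=Z^{2n}e_{\rm in},\qquad e=n^{-1/2}\mathbf 1.$$
The vectors $e_{\rm in}$ and $e_{\rm out}$ are orthonormal, and
$$\|e\|=2,\qquad e^Te_{\rm in}=e^Te_{\rm out}=1,\qquad Pe=P^Te=0.$$
Also $\|P\|\le2$ and $P+P^T\succeq0$. Telescoping $I-Z^{2n}$ shows that, for real or complex $\xi$,
$$|e_{\rm in}^T\xi-e_{\rm out}^T\xi|\le2n\|P\xi\|.\tag{19}$$

The next two instances have $N\ge3$ such blocks. Position $j$ of block $i$ has depth
$$(i-1)n+1+\min\{\operatorname{dist}(j,\{1,\dots,n\}),\,n-1\},$$
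where distance is measured on the cycle. Neighboring positions differ in depth by at most one. In block $i$, the support of $e_{\rm in}$ has depth $(i-1)n+1$, and that of $e_{\rm out}$ has depth $in$.

For an integer $\sigma\ge1$, we construct a min-max field with $q=3$ and a general field with $q=2$. In both cases $n=\sigma^{q-1}$, and the field is $C^\infty$ and layered. We verify three properties.

- **(P1)** Condition (1) holds with $\|z^\star\|=2\sqrt N$.
- **(P2)** $\|\nabla^kF\|\le K_k\sigma^{q-k}$ for every $k\ge1$, where $K_k$ depends only on $k$.
- **(P3)** $\|F(z)\|>1/24$ whenever the last two blocks of $z$ vanish.

### B.3 The min-max instance

We use the following result of Carmon, Duchi, Hinder and Sidford [6, Lemma 3, with $\mu=1$]. For $\sigma\ge1$, let
$$\Upsilon(t)=120\int_1^t\frac{w^2(w-1)}{1+(w/\sigma)^2}\,dw,\qquad\bar f(u)=\frac12\sum_{i=1}^N(u_i-u_{i-1})^2+\sum_{i=1}^{N-1}\Upsilon(u_i),$$
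where $u\in\mathbb R^N$ and $u_0=1$. Then
$$u_{N-1}=u_N=0\quad\Longrightarrow\quad\|\nabla\bar f(u)\|\ge\tfrac14.\tag{20}$$

Take $n=\sigma^2$. Block $i$ consists of $x_i,y_i\in\mathbb R^{4n}$, both with the depths defined above. Write $u_i=e_{\rm in}^Tx_i$ and $t_i=e_{\rm out}^Tx_i$, and set $t_0=1$. Define
$$f(x,y)=\sum_{i=1}^N\Big(n\,y_i^TPx_i+\tfrac12(u_i-t_{i-1})^2\Big)+\sum_{i=1}^{N-1}\Upsilon(u_i).$$
Because $\Upsilon'(0)=0$, the field $F=S\nabla f$ is layered.

For (P1), take $x_i^\star=e$ and $y_i^\star=0$. The bilinear terms cancel, leaving
$$\langle F(z),z-z^\star\rangle=\sum_{i=1}^N(u_i-t_{i-1})^2+\sum_{i=1}^{N-1}\Upsilon'(u_i)(u_i-1)\ge0.$$

For (P2), the quadratic terms of $f$ contribute at most $2n+2$ to $\|\nabla F\|$. Moreover,
$$\Upsilon'(\sigma w)=120\Big(\sigma^3\frac{w^3}{1+w^2}-\sigma^2\frac{w^2}{1+w^2}\Big),$$
and both fractions have bounded derivatives of every positive order. The $u_i$ are coordinates along orthonormal directions, so (P2) holds with $q=3$.

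For (P3), let $\delta_i=t_i-u_i$, with $\delta_0=0$. Since $\nabla_{y_i}f=nPx_i$, inequality (19) gives $\|\delta\|\le2\|\nabla_yf\|$. Direct differentiation gives
$$e^T\nabla_{x_i}f=\partial_i\bar f(u)-\delta_{i-1}+\mathbf 1_{\{i<N\}}\delta_i.$$
Consequently
$$\|\nabla\bar f(u)\|\le2\|\nabla_xf\|+4\|\nabla_yf\|\le5\|\nabla f\|.$$
If the last two blocks vanish, (20) gives $\|F\|\ge1/20$.

### B.4 The general instance

Take $n=\sigma$. Block $i$ is a vector $\xi_i\in\mathbb C^{4n}$, viewed as a real vector of dimension $8n$. The real and imaginary parts of a coordinate share its depth. Put
$$t_i=\operatorname{Re}(e_{\rm out}^T\xi_i),\qquad t_0=1,\qquad\zeta_i=e_{\rm in}^T\xi_i-1.$$
Define the $i$th block of the field by
$$F_i(\xi)=nP\xi_i+\gamma_\sigma(t_{i-1},\zeta_i)\,e_{\rm in},\qquad\gamma_\sigma(t,\zeta)=\frac{\sqrt{-1}\;t\,\zeta}{\sqrt{1+(t^2+|\zeta|^2)/\sigma^2}}.$$
Since $\gamma_\sigma(0,\zeta)=0$, this field is layered.

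For (P1), take $\xi_i^\star=e$. The linear terms contribute a nonnegative amount to $\langle F(\xi),\xi-\xi^\star\rangle$. The nonlinear term of block $i$ contributes $\operatorname{Re}\big(\gamma_\sigma(t_{i-1},\zeta_i)\overline{\zeta_i}\big)=0$.

For (P2), note that $\gamma_\sigma(t,\zeta)=\sigma^2\gamma_1(t/\sigma,\zeta/\sigma)$, and that $\gamma_1$ has bounded derivatives of every positive order. Different nonlinear terms depend on mutually orthogonal directions and take values in mutually orthogonal subspaces. Their sum therefore obeys the same derivative bounds as a single term. The linear part has norm at most $2\sigma$. This proves (P2) with $q=2$.

For (P3), suppose that $t_N=0$ and $\|F(\xi)\|\le1/24$. Let $i\ge1$ be the first index with $t_i<1/2$, so that $t_{i-1}\ge1/2$. Write $\gamma=\gamma_\sigma(t_{i-1},\zeta_i)$. Then
$$|\gamma|=|e^TF_i|\le\tfrac1{12},\qquad n\|P\xi_i\|\le\tfrac1{24}+\tfrac1{12}=\tfrac18.$$
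By (19), $\operatorname{Re}(e_{\rm in}^T\xi_i)\le t_i+1/4<3/4$. Hence $|\zeta_i|>1/4$, and
$$|\gamma|^{-2}=\frac1{t_{i-1}^2|\zeta_i|^2}+\frac1{\sigma^2}\Big(\frac1{t_{i-1}^2}+\frac1{|\zeta_i|^2}\Big)\le64+4+16<144.$$
This contradicts $|\gamma|\le1/12$.

### B.5 Proof of Theorem 3(a) and (b)

Let $\ell=\sqrt{L/M}$, so that $\kappa=L\ell/\epsilon=(\ell/R)^3$. Put $K=\max\{K_1,K_3\}$ and choose
$$\sigma=\Big\lfloor\Big(\frac\kappa{24K}\Big)^{1/q}\Big\rfloor,\qquad N=\Big\lfloor\frac{D^2\sigma^2}{4\ell^2}\Big\rfloor.$$
The assumption $\epsilon\le c\,\epsilon_0$ gives $\kappa\ge1/c$ and $(D/R)^3\ge1/c$. For small enough $c$, we therefore have $\sigma\ge1$ and $\sigma=\Omega(\kappa^{1/q})$. Since $q\le3$, we also have $D\sigma/\ell=\Omega(D/R)$, and so $N\ge3$.

Define $\tilde F(z)=24\epsilon\,F(\sigma z/\ell)$. This rescaling preserves layering and min-max structure. By (P1), $\tilde F$ satisfies (1) at a point of norm $2\sqrt N\ell/\sigma\le D$. By (P2),
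$$\|\nabla^k\tilde F\|\le24K_k\,\epsilon\,\sigma^q\ell^{-k}\le(K_k/K)\,L\,\ell^{1-k}.$$
The cases $k=1$ and $k=3$ show that $\tilde F\in\mathcal F(L,M,D)$. The general case gives the derivative bounds stated in the theorem.

By (P3), Lemma 5 applies with
$$T=(N-2)n=\Omega\Big(\frac{D^2}{\ell^2}\sigma^{q+1}\Big)=\Omega\Big(\frac{MD^2}L\,\kappa^{1+1/q}\Big).$$
Taking $q=3$ proves (a), and taking $q=2$ proves (b). $\square$

### B.6 Proof of Theorem 3(c)

Fix nondecreasing $C^\infty$ functions $\Psi$ and $\Xi$ with the following properties.

- $\Psi=0$ on $(-\infty,1/4]$ and $\Psi=1$ on $[1/2,\infty)$.
- $\Xi=0$ on $(-\infty,-2]$, $\Xi$ is constant on $[1,\infty)$, and $\Xi'\ge1$ on $[-1,1/2]$.

Let $\Gamma(t)=\int_t^0\Psi(-w)\,dw$. With $x_0=1$, define a function independent of $y$ by
$$f(x)=\sum_{i=1}^N\big(\Gamma(x_i)-\Psi(x_{i-1})\,\Xi(x_i)\big).$$
Its partial derivatives are
$$\partial_if=-\Psi(-x_i)-\Psi(x_{i-1})\,\Xi'(x_i)-\mathbf 1_{\{i<N\}}\Psi'(x_i)\,\Xi(x_{i+1}).$$
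All three terms are nonpositive, and all vanish when $x_i\ge1$. Thus (1) holds with $x^\star=\mathbf 1$.

Suppose $x_N=0$, and let $i$ be the first index with $x_i<1/2$. If $x_i\le-1/2$, the first term equals $-1$. Otherwise the second term is at most $-1$. In both cases $\|\nabla f(x)\|\ge1$.

Near a point supported on its first $k-1$ coordinates, $f$ depends only on its first $k$ coordinates. The construction in Lemma 5, with coordinate $i$ at depth $i$, therefore also answers full queries consistently. After $N-1$ queries, the output still has gradient norm at least $1$.

Each coordinate appears in at most two summands of $f$. Hence $\|\nabla^2f\|$ and $\|\nabla^4f\|$ are bounded by a numerical constant $K'\ge1$. The rescaled field
$$x\mapsto2\epsilon\,\nabla f\big(x/(2K'R)\big)$$
has Lipschitz constant at most $\epsilon/R\le L$, and its second derivative is $M$-Lipschitz. With $N=\lfloor D^2/(2K'R)^2\rfloor$, it belongs to $\mathcal F(L,M,D)$. For small enough $c$,
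$$N-1=\Omega(D^2/R^2)=\Omega\big(M^{2/3}D^2\epsilon^{-2/3}\big).\qquad\square$$
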